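# Lower bounds on resource allocation costs in networks of arbitrary connectivity profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the cavity energy of resource allocation on random regular networks can be lowered by arranging the same links differently. The transport cost is quadratic and the mean connectivity is an integer $c\ge3$. The capacities are i.i.d., with positive mean and finite variance, and are drawn after the network is chosen. For log-concave capacities, Gaussian ones included, we prove that no network improves on the cavity energy in the large-size limit, provided that either $c$ or the ratio of mean to standard deviation exceeds an absolute constant. For arbitrary capacity distributions, the largest fraction of the energy that can be saved lies between $(c-1)^{-2}$ and $(c-1)^{-1}$.

---

The cavity method is usually applied to sparse random networks because they are tractable. A designer, however, is free to choose the network, and needs to know whether the energy so obtained is a limit on performance or a feature of one ensemble. Resource allocation is a natural test case. Wong and Saad [1,2] computed its optimal cost on random networks of fixed connectivity, and remarked that their analysis allows other connectivity profiles. This raises the question of whether some other profile is cheaper.

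Earlier work on related problems points both ways. In process flexibility, the long chain is optimal among designs of connectivity two [3], but can be beaten if only the number of links is fixed [4]. Random regular designs were recently shown to need the fewest links for a prescribed loss, to leading order [5]. Closest to our question is the work of Johnson and Walters [6] on average effective resistance, which is the linear problem obtained when supply exactly balances demand. Their lower bound falls short of the regular value by the factor $1-(c-1)^{-2}$, and they construct networks that beat the regular ones at $c=3$. When supply exceeds demand the problem is nonlinear, and no closed form for the cavity energy is available to compare against.

In this paper we prove an exact lower bound for the nonlinear problem, at large connectivity or large mean capacity, under the distributional assumptions of Theorem 1 below. The competing networks may have hubs, loops and degree correlations. The idea is to transplant the cavity solution onto the competitor by rewiring, without evaluating it. At large $c$, each rewired link loses a correlation of the same order as the effect to be detected. The response of the saturated nodes recovers this loss to leading order, leaving a positive penalty for irregularity. We also show that, for every $c$, the conclusion fails for some capacity distribution.

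A network $G$ is a finite multigraph on $N$ nodes, with connectivities $d_i$ and Laplacian $L_G$. A self-loop counts twice in $d_i$. The capacities $\lambda_i$ are drawn independently from a distribution $\rho$ with mean $m>0$ and finite variance. Currents $y_{ij}=-y_{ji}$ leave node $i$ with the resource $r_i=\lambda_i+\sum_jy_{ij}$, and the energy is

$$E(G)=\min\Big\{\tfrac12\sum_{(ij)}y_{ij}^2:\ r_i\ge0\text{ for all }i\Big\},$$

which is infinite if the constraints cannot be met. We write $K=c-1$, $\langle f\rangle$ for the average over capacities, $\tilde f=f-\langle f\rangle$, $\|f\|=\langle f^2\rangle^{1/2}$ and $f^\pm=\max(\pm f,0)$.

For $0<\epsilon\le1$, let $E_\epsilon\le E$ be the energy when the constraints are replaced by penalties $(r_i^-)^2/2\epsilon$, and put $E_0=E$. Duality for quadratic programs gives

$$E_\epsilon(G)=\max_{z\ge0}D_G(z),\qquad D_G(z)=-\lambda\cdot z-\tfrac12z\cdot(L_G+\epsilon)z. \tag{1}$$

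On the infinite $c$-regular tree the optimality conditions are

$$u_i=\frac{(h_i-\lambda_i)^+}{\kappa},\qquad h_i=\sum_{j\sim i}u_j,\qquad \kappa=c+\epsilon. \tag{2}$$

Let $u$ be the least nonnegative solution, which is the increasing limit of the iteration of Eq. (2) from zero. For adjacent $i,j$, define

$$e_{c,\epsilon}=\frac c4\langle(u_i-u_j)^2\rangle+\frac\epsilon2\langle u_i^2\rangle,\qquad e_c=e_{c,0}.$$

At $\epsilon=0$, Eq. (2) is the equation of Ref. [1] for the chemical potentials $\mu_i=-u_i$. The zero-temperature cavity recursion, started from vanishing vertex free energies, solves it on growing trees with zero boundary values, and these solutions increase to $u$. Thus $e_c$ is the cavity energy per node, or $(c/2)\langle\phi\rangle$ in the notation of Ref. [1]. We check below that $E/N\to e_c$ in probability on random $c$-regular networks.

**Theorem 1.** *There are absolute constants $c_0,m_0$ with the following property. Let $c\ge3$ be an integer, and assume one of these conditions:*

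*(i) $\rho$ has a log-concave density and $c\ge c_0$;*

*(ii) $\rho$ has a log-concave density and $m\ge m_0\sqrt{\operatorname{Var}\lambda}$;*

*(iii) $\rho$ has a bounded density and a finite fourth moment, and $c$ exceeds a threshold depending on $\rho$.*

*Then for every $\delta>0$ and every sequence of networks with $N\to\infty$ nodes and $cN/2$ links, with probability tending to one,*

$$\frac{E(G)}N\ \ge\ e_c+\frac{\operatorname{Var}(\lambda^-)}{C_0c^3}\cdot\frac1N\sum_i|d_i-c|-\delta. \tag{3}$$

*The constant $C_0$ is absolute in cases (i) and (ii), and depends only on $\rho$ in case (iii).*

Random regular networks are therefore asymptotically optimal in these cases. If demands occur at all, every asymptotically optimal network has $d_i=c$ at all but $o(N)$ nodes. The threshold in (i) is uniform in the mean capacity, so it covers both nearly balanced systems and those in which demands are exponentially rare.

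**Theorem 2.** *Let $c\ge3$ be an integer and $\delta>0$.*

*(a) For every $\rho$ with positive mean and finite variance, every sequence of networks with $N\to\infty$ nodes and $cN/2$ links has $E/N\ge(1-K^{-1})e_c-\delta$ with probability tending to one.*

*(b) There is such a $\rho$, with bounded density, bounded support and $e_c>0$, and such a sequence of simple networks of bounded connectivity, for which $E/N\le(1-K^{-2}+\delta)e_c$ with probability tending to one.*

We begin with the basic properties of the cavity solution. The Green function of the tree,

$$g_{ij}=K^{1-\operatorname{dist}(i,j)}/(K^2-1),$$

is square summable in $j$. Induction on the iterates of Eq. (2) gives

$$|u_i(\lambda)-u_i(\lambda')|\le\sum_jg_{ij}|\lambda_j-\lambda'_j|. \tag{4}$$

Related sensitivity bounds appear in Ref. [7].

For $\epsilon>0$ the iteration contracts $\|\cdot\|$ by the factor $c/\kappa$, so $u$ is square integrable. Multiplying Eq. (2) by $u_i$ gives $-\langle\lambda_iu_i\rangle=2e_{c,\epsilon}$. Since Eq. (2) is the optimality condition of a concave functional,

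$$e_{c,\epsilon}\ \ge\ -\langle\lambda_iz_i\rangle-\frac c4\langle(z_i-z_j)^2\rangle-\frac\epsilon2\langle z_i^2\rangle \tag{5}$$

for every square-integrable field $z\ge0$ that depends on the capacities equivariantly under tree automorphisms. Equality holds at $z=u$.

By Eq. (4) and the Efron–Stein inequality [8], $\operatorname{Var}u_i$ is bounded uniformly in $\epsilon$. So is the mean, because $m\langle u_i\rangle\le-\langle\tilde\lambda_i\tilde u_i\rangle$. As $\epsilon\downarrow0$ the solutions thus increase in mean square to the solution at $\epsilon=0$. Hence $e_{c,\epsilon}\to e_c$, and Eq. (5), with its equality case, also holds at $\epsilon=0$.

On a finite $c$-regular network the iteration for $\epsilon>0$ is likewise a contraction in Euclidean norm, and each iterate is a local function of the capacities. Random regular networks are locally treelike, so $E_\epsilon/N\to e_{c,\epsilon}$ in probability. With probability tending to one they also have a Laplacian gap $\gamma$ bounded away from zero. Indeed, their second adjacency eigenvalue is at most $2\sqrt{c-1}+o(1)$ [9]. Let bars denote averages over nodes. The maximizer in Eq. (1) at $\epsilon=0$ has $D_G(z)\ge0$, so

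$$N\bar\lambda\bar z+\tfrac\gamma2|z-\bar z|^2\le|\lambda|\,|z-\bar z|.$$

Since $\bar\lambda\to m>0$, this gives $|z|^2=O(N)$ and $E-E_\epsilon=O(\epsilon N)$. Therefore $E/N\to e_c$, as claimed.

For lower bounds on general networks it is enough to estimate $\langle E_\epsilon\rangle$. To see this, note that $\Psi=\sqrt{2\epsilon E_\epsilon}$ is the distance from $(0,\lambda)$ to a fixed convex cone, so it is convex and 1-Lipschitz in $\lambda$. Let $\lambda'$ be an independent copy of $\lambda$, and let $\Psi^{(i)}$ be the value after replacing $\lambda_i$ by $\lambda_i'$. The Efron–Stein inequality and a subgradient at $\lambda$ give

$$\operatorname{Var}\Psi\le\sum_i\big\langle[(\Psi-\Psi^{(i)})^+]^2\big\rangle\le\big\langle\max_i(\lambda_i-\lambda_i')^2\big\rangle=o(N).$$

Also $\langle\Psi^2\rangle\le N\langle\lambda^2\rangle$. Hence, for fixed $\epsilon>0$,

$$(E_\epsilon-\langle E_\epsilon\rangle)/N\to0\quad\text{in probability, uniformly in }G. \tag{6}$$

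We next remove loops by passing to covers. Ruozzi [10] and Csikvári [11] used covers in this way to prove Bethe bounds on partition functions. To handle the quenched capacities, we combine their idea with the supermodularity of optimal values [12] and Lorentz's rearrangement inequality [13].

Let $H$ be a finite multigraph that contains $G$ and has the same nodes. Place independent capacities on its universal cover, which has one tree for each component of $H$. A *trial field* is a nonnegative square-integrable field $z$ on this cover that depends on the capacities equivariantly under deck transformations. Let $\mathcal D_G(z)$ be the average of $D_G(z)$, with the term of each node and each link of $G$ evaluated at any one of its lifts.

**Lemma.** *For $\epsilon>0$, every trial field satisfies $\langle E_\epsilon(G)\rangle\ge\mathcal D_G(z)$.*

*Proof.* On any finite network, let $z,z'$ be the maximizers in Eq. (1) for $\lambda,\lambda'$. Use $z\wedge z'$ as a candidate for $\lambda\vee\lambda'$, and $z\vee z'$ for $\lambda\wedge\lambda'$. This does not lower the sum of the terms $-\lambda_iz_i$, and does not raise the sum of the quadratic forms. Thus

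$$E_\epsilon(\lambda\vee\lambda')+E_\epsilon(\lambda\wedge\lambda')\ge E_\epsilon(\lambda)+E_\epsilon(\lambda').$$

Now take a $k$-fold cover $G_1$ of $G$. Form $k$ capacity vectors by cyclically shifting the values on one fibre. Sort these vectors coordinatewise by repeated use of $(\wedge,\vee)$. Their total energy does not decrease, and each sorted vector is constant on the fibre, with each original value occurring once. Giving the fibre a single common random capacity therefore does not lower the average energy. Once this is done for every fibre, the optimal currents of $G$ lift to $G_1$. Hence

$$\langle E_\epsilon(G_1)\rangle\le k\langle E_\epsilon(G)\rangle.$$

Replace each $z_i$ by its conditional average given the capacities within distance $R$, and call the result $z^R$. Free groups are residually finite, so $H$ has a finite $k$-fold cover of girth greater than $2R+2$. On this cover $z^R$ defines a field with the same node and link statistics as on the universal cover. Its links above $G$ form a cover $G_1$, and Eq. (1) gives $\langle E_\epsilon(G_1)\rangle\ge k\mathcal D_G(z^R)$. Letting $R\to\infty$ proves the lemma. ∎

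We now construct the trial field for Theorem 1. By scaling, assume $\operatorname{Var}\lambda=1$. Assume also $P(\lambda<0)>0$, since otherwise Eq. (3) is trivial. Fix $0<\epsilon\le1$. No constant below depends on $\epsilon$ or $G$.

Put $n_i=d_i-c$ and $\Delta=\sum_i|n_i|$. Detach $n_i$ link ends from each node with $n_i>0$ and reattach them to the deficient nodes, obtaining a $c$-regular multigraph $G'$. This changes $M\le\Delta/2$ links. Let $H$ consist of the unchanged links, the $M$ *old* links of $G$, and the $M$ *new* links of $G'$. Give these three types the signs $\sigma_{ij}=0,+1,-1$, respectively. If $k_i$ counts the old and new link ends at $i$, then

$$\sum_j\sigma_{ij}=n_i,\qquad |n_i|\le k_i\le2c+|n_i|,\qquad\sum_ik_i=4M\le2\Delta. \tag{7}$$

In the universal cover of $H$, the links above $G'$ form disjoint $c$-regular trees. Place the solution of Eq. (2) on each of them. The old links at a node lead to trees distinct from each other and from its own, and these trees carry independent solutions. Write

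$$x_i=\kappa u_i=(h_i-\lambda_i)^+,\qquad\Gamma=\langle\tilde x_i\tilde x_j\rangle,$$

where $i,j$ are adjacent in the same regular tree.

Consider the trial field $z=(x+\xi)/\kappa$, where $\xi$ is equivariant and $|\xi_i|\le x_i$. We have $\mathcal D_{G'}(u)=Ne_{c,\epsilon}$, and exchanging a new link for an old one lowers this value by $\Gamma/\kappa^2$. Wherever $\xi_i\ne0$, Eq. (2) reads $-\lambda_i=[(L_{G'}+\epsilon)u]_i$. Expanding the quadratic form therefore gives the identity

$$\kappa^2[\mathcal D_G(z)-Ne_{c,\epsilon}]=-M\Gamma+\sum_i\langle\xi_ib_i\rangle-Q(\xi), \tag{8}$$

where

$$b_i=-n_i\tilde x_i+\sum_j\sigma_{ij}\tilde x_j,\qquad Q(\xi)=\frac12\sum_i(d_i+\epsilon)\langle\xi_i^2\rangle-\sum_{(ij)\in G}\langle\xi_i\xi_j\rangle.$$

All terms are evaluated on the cover. The quadratic form $Q$ satisfies

$$0\le Q(\xi)\le\sum_i(d_i+1)\langle\xi_i^2\rangle. \tag{9}$$

It suffices to choose $\xi$ so that the right side of Eq. (8) is at least $\Delta\operatorname{Var}(\lambda^-)/(Cc)$ for a constant $C$. The Lemma, Eq. (6) and the limit $\epsilon\downarrow0$ then give Eq. (3).

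We first treat large connectivity. The letter $C$ and the constants in $O(\cdot)$ are absolute in case (i), and depend only on $\rho$ in case (iii). Set $\theta=\langle h_i\rangle\ge0$, and introduce the single-node variables

$$X_i=(\theta-\lambda_i)^+,\qquad I_i=\mathbf 1\{\lambda_i<\theta\},\qquad W_i=X_i-\nu I_i,$$

where $\nu$ is the mean of $X_i$ given $I_i=1$. Let $s^2$ be the corresponding conditional variance, and put

$$p=\langle I\rangle,\qquad v=\operatorname{Var}X,\qquad w=ps^2=\langle W^2\rangle=\langle W\tilde X\rangle.$$

Since $\lambda^-=(X-\theta)^+$ is a 1-Lipschitz function of $X$, we have $\operatorname{Var}(\lambda^-)\le v\le1$. We claim that the density $f$ of $\rho$ is at most $C$, and that for all $t>0$,

$$w\le v\le Cw,\qquad s\le C,\qquad\langle\tilde X^4\rangle+\langle W^4\rangle\le Cps^4,\qquad P(0<X\le ts)\le Cpt. \tag{10}$$

In case (iii), both $p$ and $w=\min_a\langle(\lambda-a)^2I\rangle$ are at least their positive values at $\theta=0$. Equation (10) then follows from the assumed bounds on the density and the fourth moment.

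In case (i) we use standard facts about log-concave laws [14,15]. A log-concave density with mean $\nu$ and variance $s^2$ is at most $(C/s)e^{-|y-\nu|/(Cs)}$ at $y$, and at least $1/(Cs)$ at its median. If $F$ is the distribution function of a log-concave density $f$, then $f/F$ is nonincreasing and $f/(1-F)$ is nondecreasing.

The conditional density $f(\theta-y)/p$ of $X$ on $y>0$ is log-concave, which gives the bounds on $\langle W^4\rangle$ and $P(0<X\le ts)$. If $p<1$, then

$$\frac{1-p}{Cs}\le(1-p)\sup_{y\le\theta}\frac{f(y)}p\le\frac{f(\theta)}p\le\frac Cs\,e^{-\nu/(Cs)}.$$

Hence $(1-p)\nu^2\le Cs^2$ and $(1-p)\nu^4\le Cs^4$. The orthogonal decomposition $\tilde X=W+\nu(I-p)$ now gives the bounds on $v$ and $\langle\tilde X^4\rangle$. Finally, if $p\ge1/2$ then $s^2\le2v\le2$. If $p<1/2$, then $C/s\ge f(\theta)/p\ge2f(\text{median})\ge1/C$. This proves Eq. (10).

To estimate the lost correlation $\Gamma$, we use a theorem of Backhausz, Szegedy and Virág [16]. For any square-integrable equivariant function $\varphi$ of i.i.d. variables on the $c$-regular tree, the correlation at distance two is at most $(3-4/c)/(c-1)$ in absolute value. A sum over any $k$ neighbors of a node consequently obeys

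$$\Big\|\sum_j\tilde\varphi_j\Big\|\le2\sqrt k\,\|\tilde\varphi\|. \tag{11}$$

On the regular tree, put $\eta_i=\tilde x_i-\tilde X_i$ and $Z_i=\kappa^{-1}\sum_{j\sim i}\tilde X_j$. Since $|x_i-X_i|\le|\tilde h_i|$, Eq. (11) gives $\|\eta\|\le\|\tilde h\|\le2(\sqrt v+\|\eta\|)/\sqrt c$. For $c\ge16$ it follows that

$$\|\eta\|\le\|\tilde h\|\le4\sqrt{v/c},\qquad\|\tilde h-Z\|\le2\|\eta\|/\sqrt c\le8\sqrt v/c. \tag{12}$$

By symmetry, $\Gamma=2\langle\eta_i\tilde X_j\rangle+\langle\eta_i\eta_j\rangle$. Sum this over $j\sim i$, and use Eq. (12) and $\|Z\|^2\le v/c$ to obtain

$$\frac c\kappa\Gamma=2\big\langle Z_i[(\theta+Z_i-\lambda_i)^+-(\theta-\lambda_i)^+]\big\rangle+O(vc^{-3/2}).$$

The variable $Z_i$ is independent of $\lambda_i$, and the square bracket averages over $\lambda_i$ to $pZ_i+O(Z_i^2)$. Independence and Eq. (10) give $\langle Z^2\rangle=cv/\kappa^2$ and $\langle Z^4\rangle\le Cv/c^2$. Thus $\langle|Z|^3\rangle\le Cvc^{-3/2}$, and

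$$\Gamma=\frac{2pv}c+O(vc^{-3/2}). \tag{13}$$

We now choose the correction $\xi$. At nodes with $k_i=0$ we set $\xi_i=\zeta_i=0$, and such nodes are omitted below. Fix $1\le A\le C$ with $Aw\ge2v$, and define

$$(a_i,\chi_i)=\begin{cases}(n_i,\,1),&n_i^2\le Ak_i,\\ (Ak_i/n_i,\,0),&n_i^2>Ak_i,\end{cases}$$

$$Y_i=\sum_j\sigma_{ij}\tilde X_j,\qquad\zeta_i=\frac{-a_iW_i+\chi_iI_iY_i}c,\qquad\xi_i=\zeta_i\mathbf 1\{x_i>|\zeta_i|\}. \tag{14}$$

The first term of $\zeta_i$ responds to the altered connectivity, and the second to the altered neighbors. The second case in the definition keeps the correction small at hubs, and the truncation ensures $|\xi_i|\le x_i$.

To control the errors, put $t_i=|n_i|+\sqrt{k_i}$ and $\alpha_i=k_i/(ct_i)$. Then

$$\alpha_i\le\frac2{\sqrt c},\qquad|a_i|+\chi_i\sqrt{k_i}\le Cc\,\alpha_i,\qquad(d_i+1)\alpha_i^2\le\frac{Ck_i}c. \tag{15}$$

For the first bound, use $c\alpha_i\le\sqrt{k_i}$ if $k_i\le4c$. Otherwise Eq. (7) gives $|n_i|>k_i/2$, so $c\alpha_i\le2$. The second bound follows from $t_i\le(1+\sqrt A)\sqrt{k_i}$ when $\chi_i=1$, and from $t_i\le2|n_i|$ when $\chi_i=0$. The third follows from $c\alpha_i^2\le k_i/c$ and $|n_i|\alpha_i\le k_i/c$.

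Equations (10) and (15) give $\langle\zeta_i^2\rangle\le C\alpha_i^2v$ and $\langle\zeta_i^4\rangle\le C\alpha_i^4ps^4$. The event $\xi_i\ne\zeta_i$ requires $0<X_i\le|\zeta_i|+|\tilde h_i|$. Split it at $X_i=sc^{-1/3}$. Equations (10) and (12) and Chebyshev's inequality bound its probability by

$$Cpc^{-1/3}+\frac{Cv/c}{s^2c^{-2/3}}\le C'pc^{-1/3}.$$

The Cauchy–Schwarz inequality then yields

$$\|\xi_i-\zeta_i\|\le Cc^{-1/12}\alpha_i\sqrt v. \tag{16}$$

The factor $p$ in the probability bound is what keeps Eq. (16) uniform when demands are rare.

Let $b_i^0=-n_i\tilde X_i+Y_i$, so that $\|b_i^0\|\le t_i\sqrt v$. Apply Eq. (11) to the new neighbors of $i$, and independence to the old ones. This gives

$$\|b_i-b_i^0\|\le Ct_i\|\eta\|\le Ct_i\sqrt{v/c}.$$

Since $\alpha_it_i=k_i/c$, we may replace $\sum_i\langle\xi_ib_i\rangle$ by $\sum_i\langle\zeta_ib_i^0\rangle$ with an error $O(c^{-1/12}\Delta v/c)$. Equations (9), (15) and (16) give $Q(\zeta)\le C\Delta v/c$ and $Q(\xi-\zeta)\le Cc^{-1/6}\Delta v/c$. We may therefore replace $Q(\xi)$ by $Q(\zeta)$ with an error of the same order.

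The link terms of $Q(\zeta)$ are negligible. On an unchanged link, $\zeta_i$ and $\zeta_j$ are independent and centered. On an old link they are independent given $\lambda_i,\lambda_j$, and averaging gives

$$c^2\langle\zeta_i\zeta_j\rangle=-(a_i\chi_j+a_j\chi_i)pw+\chi_i\chi_j\langle I\tilde X\rangle^2=O(\sqrt c\,v).$$

The total contribution of the links is $O(\Delta vc^{-3/2})$.

For the node terms, note that $|d_i+\epsilon-c|\langle\zeta_i^2\rangle\le Ct_i\alpha_i^2v\le Ck_ivc^{-3/2}$. Direct calculation then gives

$$\langle\zeta_ib_i^0\rangle-\frac{d_i+\epsilon}2\langle\zeta_i^2\rangle=\frac{(2a_in_i-a_i^2)w+\chi_ipk_iv}{2c}+O(k_ivc^{-3/2}).$$

The numerator is at least $|n_i|w+pk_iv$. When $\chi_i=1$, this holds because $n_i$ is an integer. When $\chi_i=0$, we have $a_in_i=Ak_i>a_i^2$, so the numerator is at least $Ak_iw\ge2k_iv$, which suffices.

Summing with Eq. (7) and inserting Eq. (13), we find that the right side of Eq. (8) is at least

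$$-\frac{2Mpv}c+\frac{\Delta w+4Mpv}{2c}-\frac{C\Delta v}{c^{13/12}}=\frac\Delta{2c}\big(w-2Cc^{-1/12}v\big).$$

The terms in $M$ cancel. Since $v\le Cw$, what remains is at least $\Delta w/(4c)$ once $c$ exceeds a constant. As $w\ge\operatorname{Var}(\lambda^-)/C$, this proves cases (i) and (iii) of Theorem 1.

For case (ii), only the finitely many values $3\le c<c_0$ remain, so constants depending on $c$ are absolute. Assume $m\ge1$ and put $S=\langle x_i^2\rangle$. The bounds following Eq. (5) give $S\le C$. We claim that adjacent nodes of the regular tree satisfy

$$\langle x_ix_j\rangle\le CS/m^2. \tag{17}$$

A product of log-concave laws of unit variance obeys the Poincaré inequality $\operatorname{Var}\varphi\le C\langle|\nabla\varphi|^2\rangle$ [14]. Apply it to $x_i^2$, using Eq. (4), first for finite iterates and then in the limit. This gives $\langle x_i^4\rangle\le S^2+CS\le C'S$.

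If $x_ix_j>0$, then $\lambda_i<h_i$ and $\lambda_j<h_j$. The event $\max(h_i,h_j)\ge m/2$ contributes at most

$$4m^{-2}\langle x_ix_j(h_i^2+h_j^2)\rangle\le8m^{-2}\langle x_i^4\rangle$$

to Eq. (17). Otherwise both $\lambda_i$ and $\lambda_j$ are below $m/2$, and each of these events has probability at most $4/m^2$.

Let $u^0\le u$ be the least solution of Eq. (2) away from $i,j$, with those two nodes held at zero, and let $h^0$ be its neighbor sums. It is independent of $\lambda_i,\lambda_j$. It solves Eq. (2) everywhere if these two capacities are raised to $\max(\lambda_i,h_i^0)$ and $\max(\lambda_j,h_j^0)$. The least solution for the raised capacities thus vanishes at $i$ and $j$, and Eq. (4) gives

$$x_i,\,x_j\le C(\lambda_i^-+\lambda_j^-+h_i^0+h_j^0).$$

Each of the four terms has second moment at most $S$, and each is independent of at least one of $\lambda_i,\lambda_j$. The remaining event therefore also contributes at most $CS/m^2$, which proves Eq. (17).

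The field $x$ is decreasing in every capacity, so the Harris inequality [8] gives $\langle x_i\rangle^2\le\langle x_ix_j\rangle$. Hence $0\le\Gamma\le CS/m^2$ and $\operatorname{Var}x_i\ge S(1-C/m^2)$. Choose

$$\xi_i=-\tau\operatorname{sgn}(n_i)\,x_i,\qquad\tau=\frac1{2(c+2)}.$$

Then $\langle\xi_ib_i\rangle\ge\tau|n_i|\operatorname{Var}x_i-\tau k_i\Gamma$. Since $d_i+1\le(c+2)|n_i|$ when $n_i\ne0$, Eq. (9) gives $Q(\xi)\le\tau S\Delta/2$. The right side of Eq. (8) is thus at least $\Delta S(\tau/2-C/m^2)$, which exceeds or equals $\tau\Delta S/4$ for $m\ge m_0$. Finally, $x_i\ge\lambda_i^-$ gives $S\ge\operatorname{Var}(\lambda^-)$. This completes the proof of Theorem 1. ∎

We turn to Theorem 2(a). Now choose $\theta\ge0$ so that $\langle(\lambda-\theta)^+\rangle=m$, and again put $X=(\theta-\lambda)^+$ and $v=\operatorname{Var}X$. This is the high-connectivity solution of Ref. [2]. It satisfies $\langle X\rangle=\theta$ and $-\langle\lambda X\rangle=v$. Inserting $z_i=X_i/c$ in Eq. (1) gives

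$$\langle E_\epsilon(G)\rangle/N\ge v/(2c)-O(\epsilon).$$

On the tree, let $\psi_i=\sum_jg_{ij}\tilde X_j$, so that $L\psi=\tilde X$. Since $-\lambda_i\le\tilde X_i$ and $u_i\ge0$, the equality case of Eq. (5) gives

$$e_c\le\frac c2\langle(\psi_i-\psi_j)(u_i-u_j)\rangle-\frac c4\langle(u_i-u_j)^2\rangle\le\frac c4\langle(\psi_i-\psi_j)^2\rangle=\frac{g_{ii}v}2=\frac K{K-1}\cdot\frac v{2c}.$$

Together with Eq. (6), these two bounds prove part (a).

For part (b) we use rare, large suppliers. With a small probability $q$, a node is a supplier ($\omega_i=1$), with capacity uniform on $[B,B+1]$. Otherwise $\omega_i=0$ and the capacity is uniform on $[-1-q,-1]$. In Eq. (5), take $\epsilon=0$ and

$$z_i=U\prod_{\operatorname{dist}(i,j)\le R}\big(1-\omega_jK^{-\operatorname{dist}(i,j)}\big),\qquad U=\frac K{q(K^2-1)}.$$

This field vanishes at suppliers, so $-\langle\lambda_iz_i\rangle\ge U[1-O_R(q)]$. Configurations with a single nearby supplier give $\langle(z_i-z_j)^2\rangle=U^2q[J_R+O_R(q)]$, where

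$$\lim_{R\to\infty}J_R=2\sum_{n\ge0}K^n(K^{-n}-K^{-n-1})^2=2(1-K^{-1}).$$

Letting $q\to0$ and then $R\to\infty$ yields

$$\liminf_{q\to0}\,2qe_c\ge\frac K{K^2-1}, \tag{18}$$

uniformly over all $B$ for which $m>0$.

The competing network has a dense core with leaves attached, in the spirit of the star-like constructions of Ref. [6]. Fix a large integer $\ell$, and put $d=(c-2)\ell+c$. Take large simple $d$-regular cores with Laplacian gap at least $d-2\sqrt d$, which exist by Ref. [9]. Attach $\ell$ leaves to each core node. The mean connectivity is $(d+2\ell)/(1+\ell)=c$. Set $B=2(1+\ell)/q$, which makes $m>0$.

Let each leaf export $t\omega_i-(1+q)$ and each core node export $dt\omega_i-(1+q)$, with $t$ chosen so that the exports sum to zero. As $N\to\infty$,

$$t\to\frac{(1+q)(1+\ell)}{q(\ell+d)}\quad\text{in probability}.$$

With probability tending to one we have $dt<B$, so no node exports more than its capacity.

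Each leaf sends its export along its only link. The limiting mean square of this current is $qt^2+O_\ell(1)$. The combined export of a core node and its leaves has limiting mean square $(d^2+\ell)qt^2+O_\ell(1)$. Route these combined exports through the core as an electrical flow. Its cost is at most the sum of their squares divided by $2(d-2\sqrt d)$. With probability tending to one, therefore,

$$\frac{2qE}N\le\frac{1+\ell}{(\ell+d)^2}\left[\ell+\frac{d^2+\ell}{d-2\sqrt d}\right]+O_\ell(q).$$

The first term tends to $1/K$ as $\ell\to\infty$. Choose $\ell$ large and then $q$ small. Comparison with Eq. (18) bounds $E/(Ne_c)$ by $(K^2-1)/K^2+\delta$, which proves Theorem 2. ∎

Some restriction on $c$ or $m$ is needed in Theorem 1 even for Gaussian capacities of unit variance. Take $c=3$, and use $z_i=(U-\sum_jg_{ij}\tilde\lambda_j)^+$ in Eq. (5) at $\epsilon=0$. Letting $m\to0$ and then $U\to\infty$ shows that $\liminf_{m\to0}e_3\ge g_{ii}/2=1/3$. On the other hand, for all large $N$ there are networks with at most $3N/2$ links and average pairwise resistance below $1.2908$ [6, Theorem 1]. Equalizing the resources on such a network is feasible whenever $\sum_i\lambda_i\ge0$. Its mean cost is $(N-1)/4$ times the average resistance, which is below $0.3227N$. Adding links cannot raise the energy, so Eq. (3) fails at $c=3$ for small $m$.

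To conclude, for quadratic costs and log-concave capacities, the cavity energy is the asymptotic optimum over all networks of the same integer mean connectivity, once that connectivity or the normalized mean capacity is large enough. Any extensive departure from regularity then has an extensive cost. For other distributions a better design can exist at every $c\ge3$. With rare suppliers it saves up to a quarter of the energy in our example at $c=3$, while no design saves more than the fraction $1/(c-1)$.

Two questions are left open. We have not evaluated $c_0$ and $m_0$, and the values given by this proof are large. Theorem 1 therefore does not decide the Gaussian cases $c=3,4,5$ at the mean capacities simulated in Ref. [1]. Theorem 2 also leaves a gap between $K^{-2}$ and $K^{-1}$, and we do not know whether rare suppliers give the largest possible saving.

---

[1] K. Y. M. Wong and D. Saad, *Equilibration through local information exchange in networks*, e-print cond-mat/0509794.

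[2] K. Y. M. Wong and D. Saad, Phys. Rev. E **76**, 011115 (2007); e-print cond-mat/0609367.

[3] D. Simchi-Levi and Y. Wei, Oper. Res. **60**, 1125 (2012).

[4] A. Désir, V. Goyal, Y. Wei, and J. Zhang, Oper. Res. **64**, 416 (2016).

[5] W. Li, X. Niu, Y. Wei, and J. Xu, *Optimality of random regular graphs in sparse network designs*, arXiv:2606.14995.

[6] J. R. Johnson and M. Walters, *Optimal resistor networks*, arXiv:2206.08095.

[7] P. Rebeschini and S. Tatikonda, *Locality in network optimization*, arXiv:1509.06246.

[8] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities* (Oxford University Press, Oxford, 2013).

[9] J. Friedman, Mem. Amer. Math. Soc. **195**, no. 910 (2008).

[10] N. Ruozzi, *The Bethe partition function of log-supermodular graphical models*, in *Advances in Neural Information Processing Systems* **25** (2012).

[11] P. Csikvári, J. Eur. Math. Soc. **19**, 1811 (2017).

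[12] D. M. Topkis, *Supermodularity and Complementarity* (Princeton University Press, Princeton, 1998).

[13] G. G. Lorentz, Amer. Math. Monthly **60**, 176 (1953).

[14] S. G. Bobkov, Ann. Probab. **27**, 1903 (1999).

[15] L. Lovász and S. Vempala, Random Struct. Algorithms **30**, 307 (2007); M. Bagnoli and T. Bergstrom, Econ. Theory **26**, 445 (2005).

[16] Á. Backhausz, B. Szegedy, and B. Virág, *Ramanujan graphings and correlation decay in local algorithms*, arXiv:1305.6784, Theorems 2.2 and 3.1.
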